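# The Cost of Discretizing the Ergodic Central Limit Theorem: Sharp Rates for Elliptic Diffusions with Log-Hölder Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time averages of a uniformly elliptic diffusion on the torus $\mathbb T^d$, with continuous diffusion matrix and bounded drift, satisfy Bhattacharya's functional Central Limit Theorem (CLT) with rate $n^{1/2}$. We determine how much of this rate can be kept by a randomized procedure which evaluates the coefficients and the test function at $n$ points on average.

Let $d\geqslant2$. Assume that the diffusion matrix has modulus of continuity $|\log r|^{-\beta}$, $\beta>0$, and that the drift and the test function have modulus $|\log r|^{-\beta'}$, $\beta'\geqslant0$. We prove that the minimax error for the integral of the test function against the invariant distribution is
$$n^{-\min(\kappa,1/2)+o(1)},\qquad \kappa=\beta+\min(\beta,\beta').$$
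If $\kappa>1/2$, a recursive estimator satisfies a functional CLT with rate $n^{1/2}$. If $\kappa<1/2$, every method misses this rate for some input of the class. The threshold is thus $\beta=1/2$ for bounded Borel drifts and test functions, and $\beta=1/4$ for smooth ones. Both values lie below the Dini range $\beta>1$.

## 1 Introduction

This paper is concerned with the best rate at which the invariant distribution $\nu$ of an elliptic diffusion $(X_t)_{t\geqslant0}$ can be computed. If $A$ is the generator and $f-\nu(f)=Au$, Bhattacharya's theorem [5] says that $n^{-1/2}\int_0^{nt}(f(X_s)-\nu(f))ds$ converges in law to a multiple of a Brownian motion. An ideal simulation of length $n$ therefore has an error of order $n^{-1/2}$.

Discretization lowers this rate. The Euler scheme with decreasing step of Lamberton and Pagès [13] achieves $n^{1/3}$ after $n$ steps. Pagès and Rey [18] obtain $n^{q/(2q+1)}$ for a Feller process equipped with a scheme of weak order $q$ and suitable weights. Pagès and Panloup [17] reach similar rates by multilevel extrapolation. These results rest on expansions of the weak error, hence on smooth data, whereas the continuous time theorem only needs continuity of the diffusion matrix. One may therefore ask whether the loss is due to the methods, or whether there are elliptic diffusions for which it cannot be avoided.

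With some regularity, the loss can be avoided. Blanchet, Jin and Liu [6] simulate uniformly elliptic diffusions with $\mathcal C^1_b$ coefficients exactly, at finite expected cost. For Hölder coefficients, Bally and Kohatsu-Higa [4] and Andersson and Kohatsu-Higa [2] build unbiased estimators of the semigroup. These are the closest results to our upper bound. They sum a parametrix series in absolute value, which calls for the Dini condition $\int_0\omega(r)dr/r<\infty$ on the modulus $\omega$ of the diffusion matrix. Lower bounds are known for degenerate equations [15], and for elliptic equations with a known operator and an unknown right-hand side [11].

We answer the question, on the torus, for the moduli $|\log r|^{-\beta}$. Theorem 3.1 identifies the optimal exponent as $\min(\kappa,1/2)$ in every dimension $d\geqslant2$. For instance, if the drift and the test function are at least as regular as the diffusion matrix, the rates $n^{1/3}$, $n^{2/5}$ and $n^{1/2}$ become attainable when $\beta$ crosses $1/6$, $1/5$ and $1/4$. To our knowledge, no polynomial rate was available for $\beta\leqslant1$. The lower bound covers every scheme and every choice of steps and weights, adaptive or not, as long as the mean number of evaluations per step is bounded.

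The exponent has a simple explanation. A coefficient may oscillate with amplitude $J^{-\beta}$ over $J$ dyadic scales. Two such oscillations can resonate and move $\nu(f)$ by $J^{-\kappa}$, and detecting the resonance takes about $J$ evaluations. The main difficulty is to show that interactions of higher order are no more expensive. We prove that an interaction of $L$ oscillations can be measured with about $J^{L/2}$ evaluations.

Our cost is the number of evaluations; arithmetic operations are not counted. Our estimator is not the empirical measure of a Markov scheme, and we do not claim that it has Bhattacharya's variance. Whether the exact rate $n^{1/2}$ holds at $\kappa=1/2$ is not decided here.

Several tools are borrowed: the paraproducts of Bony [7] and of Coifman and Meyer [8], the randomized telescoping of Rhee and Glynn [19], and the idea of precision sampling [3]. The forms we estimate, and the use of correlated Gaussian inputs in the lower bound, are analogous to the Forrelation problem of Aaronson and Ambainis [1].

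Section 2 establishes an abstract sampling theorem for iterated singular integrals. Section 3 states the main result and derives the upper bounds. Section 4 proves the lower bounds.

## 2 Sampling of singular integrals - A general approach

### 2.1 Presentation of the framework

**Notations.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a Borel function $g$ and $\beta\geqslant0$, set
$$\|g\|_{[\beta]}=\sup|g|+\sup_{x\neq y}|g(x)-g(y)|\log^\beta(e+|x-y|^{-1}).$$
A *multiplier* is a real operator $T=\mathfrak t(D)$, $D=-i\nabla$, whose symbol vanishes for $|\xi|\leqslant1$. We set
$$\|T\|_{(\gamma)}=\max_{|\alpha|\leqslant d+1}\sup_{\xi\in\mathbb R^d}|\xi|^{|\alpha|+\gamma}|\partial^\alpha\mathfrak t(\xi)|.$$

A *query* returns the values of the unknown functions at one point. An *estimator of size $\mathsf a$ and cost $\mathsf c\geqslant1$* is an unbiased estimator $Z$ with $\mathbb E[Z^2]\leqslant\mathsf a^2$ which uses at most $\mathsf c$ queries on average.

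**Assumption on the chain.** Let $0\leqslant\beta'\leqslant\beta$ and $k\geqslant1$. Given known multipliers $T_s$ and unknown functions $r_s$, acting by multiplication, consider
$$\Phi=\int_{\mathbb T^d}r_1T_1r_2T_2\cdots r_kT_kr_{k+1}\,dx.$$
We assume
$$\mathcal C(\beta,\beta')\ \equiv\ \begin{cases}\|r_{k+1}\|_{[\beta']}\leqslant1\text{ and, for every }s\leqslant k,\\ \text{either }\|r_s\|_{[\beta]}\leqslant1\text{ and }\|T_s\|_{(0)}\leqslant1,\\ \text{or }\|r_s\|_{[\beta']}\leqslant1\text{ and }\|T_s\|_{(1/2)}\leqslant1.\end{cases}$$
It is known which alternative holds. We call $r_s$ *regular* in the first case and *rough* in the second. The function $r_{k+1}$ is rough.

**Theorem 2.1.** *Assume $\mathcal C(\beta,\beta')$ and let $0<\vartheta<\beta+\beta'$. Then $\Phi=\sum_\tau\Phi_\tau$, where each $\Phi_\tau$ has an estimator whose size $\mathsf a_\tau$ and cost $\mathsf c_\tau$ do not depend on the unknown functions, and*
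$$\sum_\tau\mathsf a_\tau\mathsf c_\tau^\vartheta\leqslant C^k,\qquad C=C(d,\beta,\beta',\vartheta).$$

### 2.2 Preliminary results

The first lemma replaces a noisy measurement of a small number by an unbiased one which is usually zero.

**Lemma 2.1.** *Let $N\geqslant1$ and $R=\lceil\log_2(2N)\rceil$. Suppose that independent copies of a variable with unknown mean $g$ and unknown variance $s^2$ are available. With $CR^2$ copies on average, one can build $Z$ such that*
$$\mathbb E[Z]=g,\qquad \mathbb E[Z^2]\leqslant CR^2(1+s^2+g^2),\qquad \mathbb P(Z\neq0)\leqslant g^2+\frac3N+\mathbf 1_{s>1}.$$

*Proof.* For $0\leqslant l<R$, form $R$ independent averages of $2^l$ copies. Let $F_l$ be the one of smallest modulus, replaced by $0$ if this modulus is at most $4\cdot2^{-l/2}$. Let $F_R$ be a plain average of $2^R$ copies, and $F_{-1}=0$. Then
$$\mathbb E[(F_l-g)^2]\leqslant CR(1+s^2)2^{-l},\qquad 0\leqslant l\leqslant R.$$

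Choose $l\in\{0,\dots,R\}$ with probability $2^{-l-1}$ and return $Z=2^{l+1}(F_l-F_{l-1})$. With the remaining probability, return $0$. The claims on the cost and on the two moments follow by summing over $l$.

Assume $s\leqslant1$. If $l<R$ and $|g|\leqslant2\cdot2^{-l/2}$, Chebyshev's inequality shows that each of $F_l$ and $F_{l-1}$ is nonzero with probability at most $4^{-R}$. The other values of $l$ have total probability at most $g^2+2^{-R}$. ∎

Let $\chi$ be smooth and radial, equal to $1$ for $|\xi|\leqslant1$ and to $0$ for $|\xi|\geqslant2$. For $j\in\mathbb Z$, define
$$P_j=\chi(2^{-j}D),\qquad\Delta_j=P_j-P_{j-1},\qquad\tilde\Delta_j=P_{j+2}-P_{j-3}.$$
For $j\leqslant0$, $P_jg$ is the mean of $g$. Let $\varphi_j$ be the periodization of the probability density $c\,2^{jd}(1+2^j|x|)^{-d-1}$, and let $h^\star=\sup_j\varphi_j*|h|$. The kernels of $P_j$ and $T\Delta_j$ are bounded by $C\varphi_j$ and $C\|T\|_{(0)}\varphi_j$ respectively. Moreover,
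$$\varphi_{j\pm1}\leqslant C\varphi_j,\qquad\varphi_j*\varphi_j\leqslant C\varphi_j.\tag{1}$$
We use the three paraproducts
$$\mathsf F_r=\sum_{i\geqslant1}(P_{i-3}r)\Delta_i,\qquad\mathsf D_r=\sum_{i\geqslant1}(\tilde\Delta_ir)\Delta_i,\qquad\mathsf U_r=\sum_{i\geqslant1}(\Delta_ir)P_{i-3}.$$
The following facts are classical; see [8] and [20, Chapters II, IV, VI, VII].

**Proposition 2.1.** *Let $1<p<\infty$ and $|\varepsilon_i|\leqslant1$.*

**A.** *The maps $h\mapsto h^\star$ and $\sum_i\varepsilon_i\Delta_i$ are bounded on $L^p$ by $C_p$, and a multiplier $T$ is bounded by $C_p\|T\|_{(0)}$.*

**B.** *The three paraproducts converge strongly on $L^p$ and have norm at most $C_p\|r\|_\infty$. This remains true when their $i$-th terms are multiplied by $\varepsilon_i$.*

**C.** *(Carleson embedding.) If $\rho_i=\Delta_ir$ or $\rho_i=\tilde\Delta_ir$, then*
$$\sum_i\int\rho_i^2\,|\varphi_i*h|^p\leqslant C_p\|r\|_\infty^2\|h\|_p^p.$$

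### 2.3 Proof of Theorem 2.1

Put $\kappa=\beta+\beta'$ and fix $p\geqslant2$ such that $\vartheta(1/2+2/p)<\kappa/2$. Constants $C$ depend only on $d,\beta,\beta',\vartheta$.

**Step 1. Decomposition.** If $g$ has mean zero, then $rg=(\mathsf F_r+\mathsf D_r+\mathsf U_r)g$. We apply this to $r_1,\dots,r_k$ and write $T_kr_{k+1}=T_k\mathsf U_{r_{k+1}}1$.

The $i$-th terms of $\mathsf F_rg$ and $\mathsf U_rg$ have their spectrum in $2^{i-2}\leqslant|\xi|\leqslant2^{i+2}$. The $i$-th term of $\mathsf D_rg$ has its spectrum in $|\xi|\leqslant2^{i+4}$. In particular, only $\mathsf D$ contributes at $r_1$.

Cut each $\mathsf D$ and each $\mathsf U$ into the pieces $J\leqslant i<2J$, with $J\in\{1,2,4,\dots\}$. This gives $\Phi=\sum_\tau\Phi_\tau$, a series which will be seen to converge absolutely, with
$$\Phi_\tau=\int\mathsf X_1\mathsf E_1\mathsf X_2\cdots\mathsf E_{L-1}\mathsf X_L1\,dx,\qquad 2\leqslant L\leqslant k+1.$$
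Each *leaf* $\mathsf X_s$ has one of the forms
$$\sum_{J_s\leqslant i<2J_s}P_{i+4}\,\rho_{s,i}\,\Delta_i\quad(\text{type }\mathsf D),\qquad\sum_{J_s\leqslant i<2J_s}\rho_{s,i}\,P_{i-3}\quad(\text{type }\mathsf U).$$
Here $\rho_{s,i}$ is $\tilde\Delta_ir$ or $\Delta_ir$, for one of the unknown functions $r$. The first leaf has type $\mathsf D$ and the last has type $\mathsf U$. Each *edge* has the form $\mathsf E_s=T\mathsf FT\cdots\mathsf FT$, with $m_s$ multipliers, and $\sum_sm_s=k$.

For an edge with $m$ multipliers, $\Delta_j\mathsf E$ is a sum of at most $5^m$ products
$$\Delta_{j_1}T\,(P_{j_2-3}r)\,\Delta_{j_2}T\cdots(P_{j_m-3}r)\,\Delta_{j_m}T,\qquad j_1=j,\quad|j_{l+1}-j_l|\leqslant2.\tag{2}$$
Hence $\Delta_j\mathsf Eg$ only depends on the frequencies $2^{j-2m+1}<|\xi|<2^{j+2m-1}$ of $g$. We may therefore discard the terms which violate
$$J_s\leqslant6m_sJ_{s+1}\ \text{ if }\mathsf X_s\text{ has type }\mathsf D,\qquad J_{s+1}\leqslant6m_sJ_s\ \text{ if }\mathsf X_{s+1}\text{ has type }\mathsf U,\tag{3}$$
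since they vanish.

From now on $\tau$ is fixed. We set $J_*=\max_sJ_s$, and $\ell$ denotes any quantity bounded by $C^k\prod_s\log^C(2J_s)$.

**Step 2. Normalization.** Let $\beta_s=\beta$ if the function $r$ of the leaf $s$ is regular, and $\beta_s=\beta'$ otherwise. The $\rho_{s,i}$ are unchanged if $r$ is replaced by $r-P_{J_s-5}r$, whose supremum is at most $CJ_s^{-\beta_s}$.

We also have $\rho_{s,i}=\psi_i*r$, with $\int\psi_i=0$ and $|\psi_i|\leqslant C\varphi_i$. If $w$ has density $\varphi_i$, then
$$\frac{\psi_i(w)}{\varphi_i(w)}\big(r(z-w)-r(z)\big)\tag{4}$$
has mean $\rho_{s,i}(z)$ and second moment at most $CJ_s^{-2\beta_s}$.

We extract a factor $CJ_s^{-\beta_s}$ from each leaf, so that (4) has second moment at most $1$. By Proposition 2.1, each leaf is then bounded by a constant on every $L^{p'}$, $1<p'<\infty$. By duality, Hölder's inequality and Proposition 2.1.C, the positive operator
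$$\mathcal P_sh=\sum_{J_s\leqslant i<2J_s}\varphi_i*\big[(\rho_{s,i}^2+J_s^{-1})\,\varphi_i*h\big]\quad\text{satisfies}\quad\|\mathcal P_sh\|_p\leqslant C\|h\|_p.\tag{5}$$

There is a further gain when a leaf $s<L$ is rough. The first multiplier $T$ of $\mathsf E_s$ then satisfies $\|(1-P_j)T\|_{(0)}\leqslant C2^{-j/2}$. We may replace $T$ by $(1-P_j)T$ without changing $\Phi_\tau$ in two cases:

- with $j=J_s-2$, if $\mathsf X_s$ has type $\mathsf D$;
- with $j=J_{s+1}-2m_s-2$, if $\mathsf X_{s+1}$ has type $\mathsf U$.

When possible, we do so with the largest available $j$ and extract the factor $C2^{-j/2}$.

We claim that the product of all extracted factors is at most
$$C^k\prod_sJ_s^{-\kappa/2}.\tag{6}$$
Compared with $J_s^{-\kappa/2}$, a regular leaf gains $J_s^{-(\beta-\beta')/2}$ and a rough leaf loses $J_s^{(\beta-\beta')/2}$. The loss of a rough leaf of type $\mathsf D$ is absorbed by its own exponential gain. A rough leaf of type $\mathsf U$ has a left neighbour. If this neighbour is regular, its gain absorbs the loss up to $C^{m_{s-1}}$, by (3). If it is rough, the exponential gain of the edge between them does. This proves (6).

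In Steps 3 to 5, $\Phi_\tau$ is the normalized term.

**Step 3. Slopes, peaks and valleys.** Given $m$, we call an operator $\mathsf B$ *local at scale $i$* if both $\mathsf B$ and $\mathsf B^*$ can be sampled in the following way. For every $x$, at most $Cm$ queries produce a pair $(W,Y)$ such that
$$\mathbb E[Wg(Y)]=\mathsf Bg(x)\ \text{ for all bounded }g,\qquad|W|\leqslant C^m,\qquad\mathbb P(Y\in dy)\leqslant C^m\varphi_i(x-y)dy.$$

The operator $\Delta_j\mathsf E$ is local at scale $j$. Indeed, choose one product in (2) at random. Sample each convolution with the density $\varphi_{j_l}$, and estimate each value of $P_{j_l-3}r$ with one query. The bound on the law of $Y$ follows from (1), by induction along the product.

Attach each leaf of type $\mathsf D$ to the edge on its right, and each leaf of type $\mathsf U$ to the edge on its left. Then
$$\Phi_\tau=\int\mathsf Y_1\cdots\mathsf Y_{L-1}1\,dx.$$
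There are three kinds of factors, and we give each one a weight $\Xi_s$.

- A *slope*, $\mathsf{DE}$ or $\mathsf{EU}$, carries one leaf. It equals $\sum_{J\leqslant i<2J}\mathsf B_i\rho_i\mathsf B_i'$, where $\mathsf B_i$ and $\mathsf B_i'$ are local at scale $i$. For $\mathsf{EU}$, one takes $\mathsf B_i=\sum_{|j-i|\leqslant2m}\Delta_j\mathsf E$. We set $\Xi_s=J$.
- A *peak* is an edge which carries no leaf. In view of the spectra of its neighbours, it may be replaced by $\sum_{i=1}^J\Delta_i\mathsf E_s$, with $J=\min(2J_s,6m_sJ_{s+1})$. We set $\Xi_s=J^2$.
- A *valley*, $\mathsf{DEU}$, equals $\sum_{|i-i'|\leqslant2m}P_{i+4}\,\rho_{s,i}\,(\Delta_i\mathsf E_s)\,\rho_{s+1,i'}\,P_{i'-3}$. We set $\Xi_s=1$.

Every factor and its adjoint are bounded by $C^{m_s}$ on $L^{2p}$. For slopes and peaks, this remains true when the terms are multiplied by arbitrary signs.

With $\Xi=\prod_s\Xi_s$, we have
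$$J_*\,\Xi^{1/2}\leqslant C^k\prod_sJ_s^{1/2}.\tag{7}$$
To see this, divide the leaves into maximal groups of the form $\mathsf D\cdots\mathsf D\,\mathsf U\cdots\mathsf U$. Consecutive groups are separated by a peak, and each group contains exactly one valley. By (3), the largest $J_s$ in a group is at most $C^{k'}(J_vJ_{v+1})^{1/2}$, where $v,v+1$ are the leaves of its valley and $k'$ is the number of multipliers in the group.

Charge $J_*$ to a group where it is attained. Charge the $J$ of each peak to the adjacent group which is farther from that one. Each valley is charged once, and each remaining leaf pays for its own slope. This gives (7).

**Step 4. Pointwise estimators.** An *oracle* for a function $g$ returns, for every $x$, an unbiased estimator of $g(x)$. Let $V(x)$ be its second moment and $Q(x)$ its mean number of queries. The oracle has *type* $(v,c)$ if $\|V\|_p\leqslant v$ and $\|Q\|_p\leqslant c$.

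We show that an oracle of type $(v,c)$ for $g$ yields oracles for $\mathsf Y_sg$ and $\mathsf Y_s^*g$ of type
$$\big(\ell_s\Xi_sv,\ \ell_s(c+J_*)\big),\qquad\ell_s=C^{m_s}\log^2(2J_sJ_{s+1}).\tag{8}$$
The adjoint factors have the same form, so we only treat $\mathsf Y_s$.

For a slope, draw $i$ uniformly. Sample $(W,z)$ from $\mathsf B_i$ at $x$, then $(W',y)$ from $\mathsf B_i'$ at $z$. Estimate $\rho_i(z)$ by an average $\hat\rho$ of $J$ copies of (4), so that $\mathbb E[\hat\rho^2\mid z]\leqslant\rho_i(z)^2+1/J$. Return $JWW'\hat\rho\,\hat g(y)$. The second moment is at most $C^mJ\,\mathcal PV(x)$, where $\mathcal P$ is the operator (5) of the leaf. The mean number of queries is at most $C^m(J+Q^\star(x))$.

For a peak, we proceed in the same way without $\hat\rho$. The second moment is at most $C^mJ\sum_{i\leqslant J}\varphi_i*V(x)$, and the bound on the queries is the same.

For a valley, we treat all the pairs $(i,i')$ independently and add the results. For each pair, sample the three local operators to get points $z,z',y$ and a total weight $W$. Apply Lemma 2.1 with $N=J_s$ to copies of (4), which gives an estimator $Z$ of $\rho_{s,i}(z)$. Only if $Z\neq0$, estimate $\rho_{s+1,i'}(z')$ by an average $\hat\rho$ of $J_{s+1}$ copies and call the oracle at $y$. The pair contributes $WZ\hat\rho\,\hat g(y)$.

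By (1) and Lemma 2.1, the sum has variance at most $\ell_s\mathcal P_{s+1}V(x)$. Its mean number of queries is at most $\ell_s\big(J_*+\mathcal P_s(J_*+Q)(x)\big)$. Its squared mean has $L^p$ norm $\|\mathsf Y_sg\|_{2p}^2\leqslant C^mv$.

In the three cases, (8) follows from (5) and Proposition 2.1.A.

**Step 5. Cutting the chain in the middle.** We prove that
$$\Phi_\tau\text{ has an estimator of size }\ell\text{ and cost }\ell\,J_*^{1+2/p}\,\Xi^{1/2}.\tag{9}$$
If $\Xi=1$, it suffices to iterate (8) and to call the resulting oracle at a uniform point.

Otherwise, let $s$ be the first index such that $\Xi_1\cdots\Xi_s>\Xi^{1/2}$. Then $\mathsf Y_s=\sum_i\mathsf Y_{s,i}$ is a slope or a peak with $J$ terms. Both $\Xi_<=\prod_{l<s}\Xi_l$ and $\Xi_>=\prod_{l>s}\Xi_l$ are at most $\Xi^{1/2}$. Write $\Phi_\tau=\langle u,\mathsf Y_sg\rangle$, with
$$u=\mathsf Y_{s-1}^*\cdots\mathsf Y_1^*1,\qquad g=\mathsf Y_{s+1}\cdots\mathsf Y_{L-1}1.$$
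These functions are bounded by $C^k$ in $L^{2p}$. By (8), they have oracles of types $(\ell\,\Xi_<,\ell J_*)$ and $(\ell\,\Xi_>,\ell J_*)$.

We pass to the adjoint chain if $\mathsf Y_s$ is a slope $\mathsf{EU}$, or a peak with $\Xi_<>\Xi_>$. After this exchange,
$$N:=\lceil\Xi^{1/2}/\Xi_>\rceil\leqslant J,$$
and $\mathsf Y_{s,i}g$ only depends on the frequencies $2^{i-2m-1}<|\xi|<2^{i+2m+1}$ of $g$.

Split the $J$ indices into $N$ intervals $I$ of length at most $2J/N$. Then
$$\Phi_\tau=\int\sum_Iu_Ig_I\,dx,\qquad u_I=\sum_{i\in I}\mathsf Y_{s,i}^*u,\qquad g_I=(P_{\max I+4m}-P_{\min I-4m})g.$$
The enlarged intervals overlap at most $Cm$ times. Khintchine's inequality and the bounds with arbitrary signs thus give
$$\Big\|\sum_Iu_I^2\Big\|_p+\Big\|\sum_Ig_I^2\Big\|_p\leqslant C^k.\tag{10}$$

To estimate $u_I(x)$, use Step 4 with $i$ uniform in $I$. Each call takes at most $\ell(J_*+Q_u^\star(x))$ queries on average. The sum over $I$ of the second moments has $L^p$ norm at most $\ell\,\Xi_<\Xi_s/N\leqslant\ell\,\Xi^{1/2}$. Let $\hat u_I$ be the average of $\lceil\Xi^{1/2}\rceil$ calls. By (10),
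$$\Big\|\sum_I\mathbb E[\hat u_I^2]\Big\|_p\leqslant\ell.\tag{11}$$

Since $g_I$ is a difference of two averages of $g$, one call to the oracle of $g$ estimates $g_I(x)$ with second moment at most $CV_g^\star(x)$ and at most $Q_g^\star(x)$ queries on average. We average $n_g$ calls. We can choose $n_g\leqslant\ell\,\Xi_>N^{2/p}$ so that the variance bound $\sigma^2=CV_g^\star/n_g$ satisfies $\|\sigma^2\|_p\leqslant N^{-2/p}$. The set $\{\sigma>1\}$ then has measure at most $N^{-2}$. Let $Z_I$ be the output of Lemma 2.1 applied to these averages.

We draw $x$ uniformly and return $\sum_IZ_I\hat u_I$. All factors are independent given $x$, and $\hat u_I$ is computed only when $Z_I\neq0$. This estimator is unbiased. By (10), (11) and the Cauchy–Schwarz inequality, its second moment is at most
$$\int\Big(\sum_Iu_Ig_I\Big)^2+\ell\int\Big(1+\sigma^2+\sum_Ig_I^2\Big)\sum_I\mathbb E[\hat u_I^2]\leqslant\ell.$$
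Its mean number of queries is at most
$$\ell Nn_gJ_*+\ell\,\Xi^{1/2}\int\Big(3+\sum_Ig_I^2+N\mathbf 1_{\sigma>1}\Big)(J_*+Q_u^\star)\leqslant\ell J_*\Xi^{1/2}N^{2/p}.$$
Since $N\leqslant2J_*$, this proves (9).

**Step 6. Conclusion.** By (6), (7) and (9), the original term has an estimator with
$$\mathsf a_\tau=\ell\prod_sJ_s^{-\kappa/2},\qquad\mathsf c_\tau=\ell\prod_sJ_s^{1/2+2/p}.$$
By the choice of $p$, we have $\mathsf a_\tau\mathsf c_\tau^\vartheta\leqslant C^k\prod_sJ_s^{-c}$ for some $c>0$. It remains to sum over the dyadic $J_s$ and over the at most $3^k$ choices of paraproducts. ∎

## 3 Application - The invariant distribution of an elliptic diffusion

**Presentation of the main result.** Consider on $\mathbb T^d$ the generator
$$Au=\frac12\sum_{i,j}a_{ij}\partial_i\partial_ju+\langle b,\nabla u\rangle,$$
with $a$ symmetric. For $\beta>0$, $\beta'\geqslant0$ and $K>1$, we assume that the input $(a,b,f)$ satisfies
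$$\mathcal H(\beta,\beta',K)\ \equiv\ a\geqslant K^{-1}I,\qquad\|a\|_{[\beta]}\leqslant K,\qquad\|b\|_{[\beta']}\leqslant K,\qquad\|f\|_{[\beta']}\leqslant K.$$
Matrices are measured in operator norm. The martingale problem is well posed and defines a Feller process [21]. It has a unique invariant distribution $\nu$ (see Lemma 3.1).

A *procedure of cost $n$* chooses points $x$ sequentially and at random, reads $(a(x),b(x),f(x))$, and returns a number $\hat\nu_n$. For every input, it makes at most $n$ queries on average. Set
$$e_n=\inf_{\text{procedures of cost }n}\ \sup_{\mathcal H(\beta,\beta',K)}\mathbb E\big[|\hat\nu_n-\nu(f)|^2\big]^{1/2}.$$

**Theorem 3.1.** *Let $d\geqslant2$, $\beta>0$, $\beta'\geqslant0$, $K>1$ and $\kappa=\beta+\min(\beta,\beta')$.*

**A.** *For every $\vartheta\in(0,1/2]$ with $\vartheta<\kappa$, we have $e_n\leqslant Cn^{-\vartheta}$.*

**B.** *If $\kappa>1/2$, there is a recursive estimator $(\hat\nu_n)_{n\geqslant0}$ whose updates use a bounded mean number of queries and such that, for every input in the class,*
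$$\Big(\frac{\lfloor nt\rfloor}{\sqrt n}\big(\hat\nu_{\lfloor nt\rfloor}-\nu(f)\big)\Big)_{t\geqslant0}\overset{law}{\longrightarrow}(\varsigma W_t)_{t\geqslant0}.$$
*Here $W$ is a Brownian motion, and $\varsigma\geqslant0$ is bounded over the class.*

**C.** *Let $\delta_n=n^{-\kappa}(\log n)^{-3\kappa-4}$. Then $e_n\geqslant\delta_n/3$ for large $n$. Moreover, for every sequence of procedures $\hat\nu_n$ of cost $n$, there is a single input in the class, with $b=0$, such that*
$$\limsup_{n\to\infty}\mathbb P\big(|\hat\nu_n-\nu(f)|\geqslant\delta_n\big)\geqslant1/5.$$
*If $\beta'\geqslant\beta$, one can take for $f$ a fixed multiple of $\cos2\pi x_1$.*

**D.** *We have $e_n=n^{-\min(\kappa,1/2)+o(1)}$.*

**Remark 3.1.** If $\kappa<q/(2q+1)$, point C shows that no scheme with a bounded mean number of evaluations per step satisfies the $q$-order CLT of [18] on the whole class. If $\kappa>q/(2q+1)$, point A gives a faster rate than $n^{q/(2q+1)}$, with no derivative of the data.

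In the rest of this section we divide $A$ by $K/2$, which does not change $\nu$. After renaming the coefficients, $A=\sum a_{ij}\partial_i\partial_j+\langle b,\nabla\rangle$ with $K^{-2}I\leqslant a\leqslant I$.

### 3.1 The Poisson equation

We use the following classical results, valid for continuous uniformly elliptic $a$ and bounded Borel $b$ ([10, Chapter 9], [12]).

- We have $\|u\|_{W^{2,2}}\leqslant C(\|Au\|_2+\|u\|_2)$, and $\lambda-A:W^{2,2}\to L^2$ is invertible for $\lambda\geqslant\lambda_0$. The constants are uniform over the class.
- If $u\in W^{2,2}$ and $Au$ is bounded, then $u\in W^{2,p}$ for every finite $p$. The strong maximum principle and the Itô–Krylov formula apply to $u$.
- The process spends zero time in Lebesgue null sets.

**Lemma 3.1.** *The operator $Bu=Au+\int u\,dx$ is an isomorphism from $W^{2,2}$ onto $L^2$, and its inverse is bounded uniformly over the class. The invariant distribution is unique, and $\nu(f)=\int B^{-1}f\,dx$ for every bounded Borel $f$.*

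*Proof.* The operator $B$ is a compact perturbation of $A-\lambda$, so it has index zero. If $Bu=0$, then $Au$ is constant. By the strong maximum principle $u$ is constant, hence $u=0$.

Suppose the inverses are not uniformly bounded. Then there are coefficients $(a_n,b_n)$ and functions $u_n$ with $\|u_n\|_2=1$ and $B_nu_n\to0$. Along a subsequence, $a_n\to a$ uniformly, $b_n\to b$ weakly-$*$, and $u_n\to u$ weakly in $W^{2,2}$ and strongly in $W^{1,2}$. The limit satisfies $Bu=0$ and $\|u\|_2=1$, which is impossible.

An invariant distribution $\nu$ exists by compactness. For $u=B^{-1}f$, the Itô–Krylov formula gives $\nu(Au)=0$, that is, $\nu(f)=\int u\,dx$. ∎

In particular $f-\nu(f)=Au$, so Bhattacharya's theorem applies to every input of the class.

### 3.2 Construction of a parametrix

Fix $0<\beta_1<\beta$ and set $\beta_1'=\min(\beta_1,\beta')$.

**Lemma 3.2.** *Let $\epsilon\in(0,1/4)$. With a bounded number of queries, one can select from a finite list an isomorphism $G:L^2\to W^{2,2}$ and an integer $j_0$ with the following properties. The operator $G$ preserves trigonometric polynomials, $\int G(1-P_{j_0})g\,dx=0$ for every $g$, and*
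$$\mathcal R:=(1-BG)(1-P_{j_0})=\sum_l\epsilon_l\,r_lT_l,\qquad\sum_l\epsilon_l\leqslant\epsilon.$$
*The numbers $\epsilon_l\geqslant0$ and the multipliers $T_l$ are known. The value $r_l(x)$ is computed from one query at $x$. Each pair $(r_l,T_l)$ satisfies one of the two alternatives of $\mathcal C(\beta_1,\beta_1')$.*

*Proof.* Let $\delta>0$. By the Arzelà–Ascoli theorem and Fejér summation, there is a finite list of trigonometric polynomials $\tilde a$, with the same bounds as $a$, which is arbitrarily dense in the class for the uniform norm. We select one by reading $a$ on a fine fixed grid. By interpolation, we can ensure that $\|a-\tilde a\|_{[\beta_1]}\leqslant\delta$.

For $z\in\mathbb R^d$, let $w(x,z)=\langle z,(I-\tilde a(x))z\rangle$ and $c=\sum_{l<l_0}w^l$. Define
$$Z=D(\lambda-\Delta)^{-1/2},\qquad G=c(x,Z)(\Delta-\lambda)^{-1},$$
where $\Delta$ is the Laplacian and the coefficients of polynomials in $Z$ are placed on the left. Leibniz's rule gives
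$$(A-\lambda)G=1-r(x,Z)+\mathcal E,\qquad r=w^{l_0}-c\,\langle z,(a-\tilde a)z\rangle.$$
The remainder $\mathcal E$ is a finite sum of terms $g\,Z^\alpha\partial_i(\Delta-\lambda)^{-1}$ and $g\,Z^\alpha(\Delta-\lambda)^{-1}$. The functions $g$ do not depend on $\lambda$ and have bounded norm $\|g\|_{[\beta_1']}$.

For $|z|^2\leqslant1+K^{-2}$, we have $0\leqslant w\leqslant1-K^{-4}$. Choose first $l_0$ large and then $\delta$ small. On this ball, the derivatives of $r$ in $z$ of order at most $2d+2$ become arbitrarily small for $\|\cdot\|_{[\beta_1]}$.

Multiply $r$ by a radial cutoff supported in this ball and equal to $1$ for $|z|\leqslant1$. Expand the result in Fourier series on $[-2,2]^d$. Since $r$ is even in $z$,
$$r(x,Z)=\sum_{l\in\mathbb Z^d}\bar r_l(x)\cos\big(\tfrac\pi2\langle l,Z\rangle\big),\qquad\|\bar r_l\|_{[\beta_1]}\leqslant\epsilon'(1+|l|)^{-2d-2},$$
with $\epsilon'$ as small as we wish. Uniformly in $\lambda$ and $j_0\geqslant0$,
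$$\big\|\cos\big(\tfrac\pi2\langle l,Z\rangle\big)(1-P_{j_0})\big\|_{(0)}\leqslant C(1+|l|)^{d+1}.$$

Next choose $\lambda$ large. Since $\mathcal E$ has norm $O(\lambda^{-1/2})$ on $L^2$, the operator $(A-\lambda)G$ is invertible. So $G$ is an isomorphism.

Finally choose $j_0$ large. Since $G^*1$ is a trigonometric polynomial, $\int G(1-P_{j_0})g=0$. Therefore
$$\mathcal R=r(x,Z)(1-P_{j_0})-(\mathcal E+\lambda G)(1-P_{j_0}).$$
The first part gives terms of the first alternative. The second part is a finite sum whose multipliers have norm $\|\cdot\|_{(1/2)}=O(2^{-j_0/2})$. It gives terms of the second alternative. ∎

### 3.3 Proof of Theorem 3.1, points A and B

Choose $\beta_1$ such that $\vartheta<\beta_1+\beta_1'$. For point B, take $\vartheta=1/2$. Apply Lemma 3.2 with $\epsilon<1/(2C)$, where $C$ is the constant of Theorem 2.1 for $(\beta_1,\beta_1')$.

**Step 1. Reduction to finitely many numbers.** Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies $|\xi|\leqslant2^{j_0+1}$. Set
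$$\mathcal K=1-BG,\qquad\mathsf K=P_{j_0}(1-\mathcal R)^{-1},\qquad\mathsf M=\mathsf K\mathcal K|_{\mathcal V}.$$
Since $BG=1-\mathcal R-\mathcal KP_{j_0}$, the resolvent identity gives
$$(1-\mathsf M)P_{j_0}(BG)^{-1}=\mathsf K.$$
It follows that $1-\mathsf M$ has the inverse $1+P_{j_0}(BG)^{-1}\mathcal K$ on $\mathcal V$. By Lemma 3.1, this inverse is uniformly bounded, and
$$\nu(f)=\int G(BG)^{-1}f=\int GP_{j_0}(BG)^{-1}f=\int G(1-\mathsf M)^{-1}\mathsf Kf.$$

The pair $(\mathsf M,\mathsf Kf)$ thus stays in a compact set on which $1-\mathsf M$ is invertible. After a cutoff, $\nu(f)=\Psi(\mathsf M,\mathsf Kf)$ for a known smooth function $\Psi$ with compact support.

The coordinates of $(\mathsf M,\mathsf Kf)$ are numbers
$$\langle e,(1-\mathcal R)^{-1}h\rangle=\int eh+\sum_{k\geqslant1}\int e\,\mathcal R^kh.\tag{12}$$
Here $h=f$ or $h=\mathcal Ke'$, and $e,e'$ range over an orthonormal basis of $\mathcal V$. In both cases $\|h\|_{[\beta_1']}$ is bounded and $h(x)$ costs one query.

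Expand $\mathcal R^k$, absorb $e$ in the first function, and apply Theorem 2.1. Since $C\epsilon<1/2$, the number (12) is a series whose terms have estimators satisfying $\sum_\tau\mathsf a_\tau\mathsf c_\tau^\vartheta\leqslant C'$.

**Step 2. Point A.** Keep only the terms with $\mathsf c_\tau\leqslant n$. The bias is at most $C'n^{-\vartheta}$. Set $S_\pm=\sum\mathsf a_\tau\mathsf c_\tau^{\pm1/2}$, summed over the terms kept, so that $S_+\leqslant C'n^{1/2-\vartheta}$.

Draw $\tau$ with probability $\mathsf a_\tau\mathsf c_\tau^{-1/2}/S_-$, and divide its estimator by this probability. The result has second moment at most $S_-S_+$ and cost $S_+/S_-\leqslant n$. The average of $\lfloor nS_-/S_+\rfloor$ copies has cost at most $n$ and variance at most $2S_+^2/n\leqslant2C'^2n^{-2\vartheta}$. Since $\Psi$ is Lipschitz, point A follows.

**Step 3. Point B.** When $\vartheta=1/2$, the sums $S_\pm$ are finite without truncation. We obtain i.i.d. square integrable vectors with mean $(\mathsf M,\mathsf Kf)$ and bounded cost. Let $\bar Z_n$ be their running mean, and set $\hat\nu_n=\Psi(\bar Z_n)$.

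Donsker's theorem applies to the linear term of the Taylor expansion of $\Psi$. By the law of the iterated logarithm, the contribution of the quadratic remainder is almost surely $O(n^{-1/2}\log\log n)$, locally uniformly in $t$. ∎

## 4 Optimality of the rate

We hide one bit in the correlation between two random functions, spread over $H$ scales. We first show that about $H$ queries are needed to read this bit. We then show that it moves $\nu(f)$ by about $H^{-\kappa}$.

### 4.1 Adaptive queries on a Gaussian tree

Let $H$ be even, and consider the binary tree of depth $H$. A vertex $v$ has level $|v|$ and children $v0,v1$, and is identified with the set of leaves below it. For $|\theta|\leqslant1/2$ and a leaf $x$, define
$$F^\theta(x)=\sum_{v\ni x,\ |v|\geqslant1}\sqrt{r_v}\,\xi_v+\xi_x',\qquad r_v=\frac{1+\theta(-1)^{|v|}}H,$$
where the $\xi_v$ and $\xi'_x$ are independent standard Gaussian variables. Under $\mathbb P_\theta$, the fields $F^+$ and $F^-$ are independent and distributed as $F^\theta$ and $F^{-\theta}$.

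**Proposition 4.1.** *Suppose that $(F^+,F^-)$ is read at $n\leqslant H$ adaptively chosen leaves. The laws of the observations under $\mathbb P_{1/2}$ and $\mathbb P_{-1/2}$ are at total variation distance at most $C(n\log^3H/H)^{1/2}$.*

*Proof.* We may assume that the strategy is deterministic and that the leaves $x_1,\dots,x_n$ are distinct. Integrating the score over $\theta$, it suffices to bound the Fisher information by $Cn\log^3H/H$, uniformly in $\theta$.

Given the past, the two values read at $x_t$ are independent and Gaussian. We treat $F^+$; the other field is identical. Let $m_t$ and $s_t\in[1,2]$ be its conditional mean and variance, and let a dot denote $\partial_\theta$. We must show that
$$\mathbb E[\dot m_t^2+\dot s_t^2]\leqslant C\log^3H/H.\tag{13}$$

**Step 1. The electrical network.** We use the standard dictionary of [14]. Give the edge above $v$ the resistance $r_v$, and join each leaf to a terminal by an edge of resistance $1$. Then $F^+$ is the Gaussian free field pinned at the root and observed at the terminals.

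Ground the root and the terminals $x_1,\dots,x_{t-1}$, and inject a unit current at the terminal $x_t$. If $w_i$ is the current leaving at $x_i$, then $m_t=\sum_{i<t}w_iF^+(x_i)$. Set $\mu_t=\delta_{x_t}-\sum_{i<t}w_i\delta_{x_i}$. Its mass $\mu_t(v)$ is the upward current in the edge above $v$.

Let $\Sigma$ be the covariance of $F^+$ and $\Sigma_{t-1}$ its restriction to $x_1,\dots,x_{t-1}$. Let $S_t=\Sigma_{t-1}^{-1}(F^+(x_i))_{i<t}$, viewed as a signed measure on the leaves. Differentiating the regression formulas gives
$$\dot m_t=\mu_t^{T}\dot\Sigma S_t,\qquad\dot s_t=\mu_t^T\dot\Sigma\mu_t.$$
Now $\dot\Sigma(x,y)$ equals $-1/H$ if the last common ancestor of $x$ and $y$ has odd level, and $0$ otherwise. Hence $|\dot s_t|\leqslant4/H$ and
$$|\dot m_t|\leqslant\frac1H\sum_{|v|\text{ odd}}\big|\mu_t(v0)S_t(v1)+\mu_t(v1)S_t(v0)\big|.\tag{14}$$

**Step 2. A martingale bound.** The Cholesky decomposition reads $\Sigma_{t-1}^{-1}=\sum_{i<t}\mu_i\mu_i^T/s_i$. Therefore
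$$S_t(v)=\sum_{i<t}\mu_i(v)\,\varepsilon_i/\sqrt{s_i},$$
where the innovations $\varepsilon_i$ are standard Gaussian given the past. This is a martingale with bracket $q_t(v)=\mathbf 1_v^T\Sigma_{t-1}^{-1}\mathbf 1_v\leqslant n$. Integrating $\exp(\lambda S_t(v)-\lambda^2q_t(v)/2)$ against a standard Gaussian $\lambda$, as in [9], gives
$$\mathbb E\exp\Big(\frac{S_t(v)^2}{2(1+q_t(v))}\Big)\leqslant\sqrt{1+n}.$$

The martingale of a vertex vanishes until a leaf below it is queried, and the same bound holds conditionally at that moment. Index the visited vertices by their level and the time of their first visit. Jensen's inequality then shows that
$$\Lambda=\max_{t,v}\frac{S_t(v)^2}{1+q_t(v)}\quad\text{satisfies}\quad\mathbb E[\Lambda]\leqslant2\log\big(n^2H\sqrt{1+n}\big)\leqslant C\log H.\tag{15}$$

**Step 3. Conductances.** Fix $t$. Keep only the paths from the root to the terminals $x_1,\dots,x_t$ which lie in the same half of the tree as $x_t$. Only the vertices of degree three of this network contribute to (14).

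Orient the edges away from $x_t$. For an edge $e$, let $\mu_e\geqslant0$ be its current and $C_e$ the effective conductance from its tail to the ground through $e$. Then $1/4\leqslant C_e\leqslant2H$.

The number $q_t(v)$ is the least energy of a potential which vanishes at the root and equals $\mathbf 1_v$ at the grounded terminals. Let $e$ be the edge above $v$. Choosing a potential which is constant on the side of $e$ containing $x_t$ gives $q_t(v)\leqslant C_e$. Thus $|S_t(v)|\leqslant\sqrt{5\Lambda C_e}$.

Consider a vertex $v$ with outgoing edges $e,e'$. If $x_t\notin v$, these edges lead to the two children. If $x_t\in v0$, say, the term of (14) equals
$$\big|\mu_t(v)S_t(v1)+\mu_t(v1)S_t(v)-2\mu_t(v1)S_t(v1)\big|,$$
and the currents $|\mu_t(v1)|$ have total sum at most $1$ over the ancestors of $x_t$. Consequently,
$$|\dot m_t|\leqslant\frac{C\sqrt\Lambda}H\Big(\sqrt H+\sum_v\big(\mu_e\sqrt{C_{e'}}+\mu_{e'}\sqrt{C_e}\big)\Big).\tag{16}$$

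**Step 4. An entropy bound.** The current defines a random path $e_1,\dots,e_m$ from $x_t$ to the ground. Write $r_i$ and $C_i$ for the resistance of $e_i$ and for $C_{e_i}$. For $i<m$, let $C_i'=C_{e'}$ if another edge $e'\neq e_{i+1}$ leaves the head of $e_i$, and $C_i'=0$ otherwise. The sum in (16) is the mean of $\sum_i\sqrt{C_i'}$ along this path.

The path has probability $\pi=\prod_{i<m}\pi_i$, where $\pi_i=C_{i+1}/(C_{i+1}+C_i')$. The series and parallel laws give $1/C_i=r_i+\pi_i/C_{i+1}$. Hence
$$\pi=\frac{C_m}{C_1}\prod_{i<m}(1-r_iC_i).$$
Since $r_i\geqslant1/(2H)$, we deduce
$$\sum_{i<m}C_i\leqslant2H\log(8H/\pi),\qquad\sum_{i<m}(1-\pi_i)\leqslant\log(1/\pi).$$

If $C_i'>0$, then $r_i\leqslant3/(2H)$, so $(C_{i+1}+C_i')/C_i=1+r_i(C_{i+1}+C_i')\leqslant7$. This gives $C_i'\leqslant7(1-\pi_i)C_i$. By the Cauchy–Schwarz inequality,
$$\sum_i\sqrt{C_i'}\leqslant C\sqrt H\log(8H/\pi).$$
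There are at most $n$ paths, so the mean of $\log(1/\pi)$ is at most $\log n$. Therefore $|\dot m_t|\leqslant C\sqrt{\Lambda/H}\,\log H$, and (13) follows from (15). ∎

### 4.2 Construction of resonant oscillations

All functions below depend only on $(x_1,x_2)$. Let $T=(\partial_1^2-\partial_2^2)(\partial_1^2+\partial_2^2)^{-1}$, with $T1=0$. This is a self-adjoint contraction of $L^2$.

**Lemma 4.1.** *There are constants $c_0,C_0>0$ with the following property. For every large even $H$, one can build from $(F^+,F^-)$ two functions $g_H,h_H$ such that:*

- **i.** *They have mean zero, period $2^{-H}$ in $x_1$ and period $2^{1-H}$ in $x_2$. They are bounded by $C_0$ and are $C_04^H$-Lipschitz.*
- **ii.** *Their values at a point are determined by the values of $(F^+,F^-)$ at one known leaf.*
- **iii.** *For $\theta=\pm1/2$, we have $\mathbb P_\theta\big(-\operatorname{sign}(\theta)\langle h_H,Tg_H\rangle\geqslant c_0\big)\geqslant0.9$.*

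*Proof.* Identify the tree with the successive bisections of the square $[0,2^{-H})^2$, made alternately in $x_1$ and in $x_2$. Extend functions from this square periodically in $x_1$ and antiperiodically in $x_2$. Set $g=F^++F^-$ and $h=F^+-F^-$, so that
$$\langle h,Tg\rangle=\langle F^+,TF^+\rangle-\langle F^-,TF^-\rangle.$$

The symbol $\mathfrak t$ of $T$ is homogeneous of degree $0$, so we may rescale the square to unit size. If $R_j$ is a cell of level $j$, then
$$\mathbb E_\theta\langle h,Tg\rangle=\frac{2\theta}H\sum_{j=1}^H(-1)^jt_j,\qquad t_j=2^j\sum_{\xi\in\mathbb Z\times(\mathbb Z+1/2)}\mathfrak t(\xi)\,|\hat{\mathbf 1}_{R_j}(2\pi\xi)|^2.$$

The $t_j$ are Riemann sums. Let $Y_1,Y_2$ be independent with density $(\sin\pi y/\pi y)^2$. Along even $j$, the cells are squares and $t_j\to\mathbb E[\mathfrak t(Y_1,Y_2)]=0$. Along odd $j$, we get $t_j\to t:=\mathbb E[\mathfrak t(2Y_1,Y_2)]$. This limit is positive because $\mathfrak t(2y_1,y_2)>\mathfrak t(y_1,y_2)$ almost everywhere. Thus $\mathbb E_\theta\langle h,Tg\rangle\to-\theta t$ as $H\to\infty$.

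The variance of $\langle F^\pm,TF^\pm\rangle$ is at most twice the squared $L^2$ norm of the covariance function of $F^\pm$. On the rescaled square, this function is bounded by $2$ and tends to $0$ off the diagonal. So $\langle h,Tg\rangle\to-\theta t$ in probability.

Now truncate $g$ and $h$ at $\pm R$. Multiply them by a cutoff with values in $[0,1]$ which vanishes on the boundaries of the cells of level $H$, equals $1$ on a fraction $1-1/R$ of each cell, and is $CR\,2^{3H/2}$-Lipschitz. The mean squared $L^2$ norm of the change tends to $0$ as $R\to\infty$, uniformly in $H$. A large fixed $R$ gives the lemma with $c_0=t/4$. ∎

### 4.3 Proof of Theorem 3.1, points C and D

Let $\gamma=\min(\beta,\beta')$, so that $\kappa=\beta+\gamma$.

**Step 1. A family of inputs.** Let $\delta>0$ be small. Let $\mathbf g,\mathbf h$ have period $1/4$ in $x_1$, with $\|\mathbf g\|_{[\beta]}\leqslant\delta$ and $\|\mathbf h\|_{[\gamma]}\leqslant\delta$. Take
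$$b=0,\qquad a=\operatorname{diag}(1+\mathbf g,1-\mathbf g,1,\dots,1).$$
On functions of $(x_1,x_2)$ we have $2A=(1+\mathbf gT)\Delta$. The invariant density is therefore $\rho=(1+T\mathbf g)^{-1}1$. Define
$$\Upsilon(\mathbf g,\mathbf h)=\langle\mathbf h,(1+T\mathbf g)^{-1}1\rangle.$$

If $\beta'<\beta$, take $f=\mathbf h$. Then $\nu(f)=\Upsilon$.

If $\beta'\geqslant\beta$, let $\phi=\cos2\pi x_1$. Replace $a$ by $a/(1+\mathbf h\phi)$ and take $f=\delta\phi$. By periodicity in $x_1$, the new invariant density is $\rho(1+\mathbf h\phi)$, and $\nu(f)=\delta\Upsilon/2$.

In both cases the input satisfies $\mathcal H(\beta,\beta',K)$ when $\delta$ is small. It remains to bound from below the error made on $\Upsilon$.

**Step 2. The effect of one oscillation.** Put
$$\epsilon_H=H^{-\beta}(\log H)^{-2},\qquad\epsilon_H'=H^{-\gamma}(\log H)^{-1}.$$
By Lemma 4.1.i, $\|\epsilon_Hg_H\|_{[\beta]}+\|\epsilon_H'h_H\|_{[\gamma]}\leqslant C/\log H$.

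Let $\mathbf g_0,\mathbf h_0$ be bounded by $\delta$ and $L_0$-Lipschitz. Set $\rho_0=(1+T\mathbf g_0)^{-1}1$ and $v_0=T(1+\mathbf g_0T)^{-1}\mathbf h_0$. The Neumann series show that $\rho_0$ and $v_0$ are bounded in $W^{1,2}$ in terms of $L_0$, and that $\|\rho_0-1\|_2\leqslant2\delta$. The resolvent identity gives
$$\begin{aligned}\Upsilon(\mathbf g_0+\epsilon_Hg_H,\mathbf h_0+\epsilon_H'h_H)={}&\Upsilon(\mathbf g_0,\mathbf h_0)+\epsilon_H'\langle h_H,\rho_0\rangle-\epsilon_H\langle g_H,\rho_0v_0\rangle\\&-\epsilon_H\epsilon_H'\big\langle h_H,(1+T\mathbf g_0)^{-1}T(g_H\rho_0)\big\rangle+O(\epsilon_H^2).\end{aligned}$$

The functions $\rho_0$ and $\rho_0v_0$ lie in $W^{1,1}$. By Poincaré's inequality on each period, the two linear terms are $O(2^{-H})$. Since $\epsilon_H=o(\epsilon_H')$, the right-hand side equals
$$\Upsilon(\mathbf g_0,\mathbf h_0)-\epsilon_H\epsilon_H'\big(\langle h_H,Tg_H\rangle+O(\delta)+o(1)\big).\tag{17}$$
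The constant in $O(\delta)$ does not depend on $L_0$, and $o(1)$ is uniform for fixed $L_0$. We fix $\delta$ so that the term $O(\delta)$ is at most $c_0/4$.

Since $\Upsilon$ is Lipschitz for the uniform norm, (17) remains valid if both arguments receive a further perturbation bounded by $2^{-H}$.

**Step 3. Reduction to a test.** Let $H=H(n)$ be the first even integer above $C_1n\log^3n$, and let $\theta=\pm1/2$ be uniform. By Proposition 4.1 and Lemma 4.1.ii, for $C_1$ large, any test of $\theta$ based on $10n$ queries is wrong with probability at least $0.4$. This holds when $\mathbf g_0,\mathbf h_0$ and the further perturbations are known.

Given a procedure of cost $n$, stop it after $10n$ queries, and guess $\theta$ by comparing its estimate of $\Upsilon$ with $\Upsilon(\mathbf g_0,\mathbf h_0)$. The procedure is stopped with probability at most $0.1$. The event of Lemma 4.1.iii fails with probability at most $0.1$.

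By (17), the error on $\Upsilon$ is therefore at least $c_0\epsilon_H\epsilon_H'/2$ with probability at least $1/5$. This quantity is of order $n^{-\kappa}(\log n)^{-3\kappa-3}$. For $n$ large in terms of $L_0$, we obtain
$$\mathbb P\big(|\hat\nu_n-\nu(f)|\geqslant\delta_n\big)\geqslant1/5,\tag{18}$$
where the probability includes the randomness of $(\theta,F^+,F^-)$. Taking $\mathbf g_0=\mathbf h_0=0$ gives $e_n\geqslant\delta_n/3$.

**Step 4. A single input.** Choose $n_1<n_2<\cdots$ and set $H_l=H(n_l)$. With independent oscillations, define
$$\mathbf g=\sum_l\epsilon_{H_l}g_{H_l},\qquad\mathbf h=\sum_l\epsilon_{H_l}'h_{H_l}.$$
The bounds of Lemma 4.1.i are deterministic. So if $(n_l)$ grows fast enough, three conditions hold:

- both series have norm at most $\delta$;
- $n_l$ is large in terms of the Lipschitz constants of the sums of the earlier terms;
- the sums of the later terms are bounded by $2^{-H_l}$.

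Conditionally on the other oscillations, (18) applies at $n=n_l$. By Fatou's lemma,
$$\mathbb E\Big[\limsup_l\mathbb P\big(|\hat\nu_{n_l}-\nu(f)|\geqslant\delta_{n_l}\,\big|\,\mathbf g,\mathbf h\big)\Big]\geqslant1/5.$$
Some realization of $(\mathbf g,\mathbf h)$ therefore has the required property. This proves point C.

**Step 5. Point D.** For $a=I$ and $b=0$, we have $\nu(f)=\int f\,dx$. For every $\alpha\in(0,1)$, the class contains a ball of $\alpha$-Hölder functions $f$. By Bakhvalov's theorem (see [16, Section 2.2]), randomized integration on such a ball has worst-case error at least $cn^{-1/2-\alpha/d}$. Hence $e_n\geqslant n^{-1/2-o(1)}$. Together with points A and C, this proves point D. ∎
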